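# A short proof of the mixing time bound for the one-step Laplace approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou, Wang and Atchadé proposed a one-step Laplace approximation (OLAP) for Bayesian variable selection and bounded the mixing time of its Gibbs sampler. We give a short, self-contained proof of a stronger bound, in which one triangle inequality replaces the canonical paths. We assume a one-variable deletion inequality that the original proof uses but the printed hypotheses do not imply. An example shows that the theorem is false without it. We also give short proofs of the accompanying concentration and Cheeger-type theorems, and correct the theorem on one-step estimators.

## 1. Introduction

Bayesian variable selection with $p$ covariates produces a distribution on $2^p$ models, so it matters whether a Markov chain can explore that distribution quickly. Hou, Wang and Atchadé (2024), henceforth HWA, study this question for generalized linear models with log-likelihood

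$$\ell(\theta)=\sum_{i=1}^n \big[y_i\langle\theta,\mathbf x_i\rangle-\psi(\langle\theta,\mathbf x_i\rangle)\big],\qquad\theta\in\mathbb R^p,$$

where $\psi$ is convex and the true parameter $\theta_\star$ is sparse. They replace the posterior on models by a cheaper distribution, OLAP. Their analysis culminates in their Theorem 4, a polynomial bound on the mixing time of a Gibbs sampler for OLAP. Its proof combines posterior concentration, the approximate spectral gap of Atchadé (2021), and canonical paths.

Paths have been the standard tool for such results since Yang, Wainwright and Jordan (2016). Zhou and Chang (2023) isolated the underlying structure, which is a map $T$ sending each state other than the mode to a much more probable neighbour. The closest earlier argument, and the simplest we know, is Lemma 3 of Zhou and Smith (2022). It derives a spectral gap from $T$ using paths with weighted edge lengths. Chang and Zhou (2024) treat warm starts by combining multicommodity flows with restricted spectral gaps. These proofs all connect pairs of states by paths and then estimate the load on each edge.

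### 1.1. Main contributions

We keep the map $T$ and dispense with the paths. If $f$ vanishes at the mode, then $\|f\circ T\|\le\sqrt\rho\,\|f\|$ in $L^2$, for some $\rho<1$. Therefore

$$(1-\sqrt\rho)\,\|f\|\le\|f-f\circ T\|,$$

and this is already a Poincaré inequality. It gives the bound of HWA without its path-length factor, and for every block size of their sampler. Bounds of this order are known for Metropolis–Hastings samplers (Chang and Zhou, 2024), so our main contribution is the proof. Absorbing a shifted norm in this way is a familiar device for Hardy inequalities with geometric weights. See Miclo (1999) for the link between Hardy inequalities on trees and spectral gaps.

One hypothesis of the mixing theorem has to be read as it is used in HWA's proof, because the literal statement is false (Sections 2.2 and 4.1).

We also treat the other three theorems of HWA briefly. Their Theorems 2 and 8 get short proofs at full strength. Their Theorem 6 is false as stated, but we recover the posterior concentration that it was meant to supply. Theorem numbers and corrections refer to the July 2024 arXiv text. We have not compared it with the conference version (Hou and Atchadé, 2026).

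### 1.2. Outline

Section 2 states the results on OLAP and Section 3 those on general Markov kernels. Section 4 gives two counterexamples, and Section 5 concludes. Appendices A and B contain the entire proof of the main theorem.

### 1.3. Notations

A model is a subset $\delta\subseteq\{1,\dots,p\}$. The support of $\theta_\star$ is $\delta_\star$, and $s_\star=|\delta_\star|$. For integers $k\ge0$, put

$$d(\delta)=|\delta\setminus\delta_\star|+|\delta_\star\setminus\delta|,\qquad B_k=\{\delta:d(\delta)\le k\}.$$

As in HWA, $\|\mu-\nu\|_{\rm tv}=2\sup_A(\mu(A)-\nu(A))=\sup_{\|f\|_\infty\le1}|\mu(f)-\nu(f)|$. The data are fixed throughout.

## 2. The one-step Laplace approximation

Let $\bar\ell^\delta$ be the restriction of $\ell(\theta)-\|\theta\|_2^2/2$ to vectors supported on $\delta$, and let $\hat\theta^\delta$ be its maximizer. Given an initial estimator $\tilde\theta$, with restriction $\tilde\theta^\delta$ to $\delta$, one Newton step gives

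$$\check\theta^\delta=\tilde\theta^\delta-\big[\nabla^2\bar\ell^\delta(\tilde\theta^\delta)\big]^{-1}\nabla\bar\ell^\delta(\tilde\theta^\delta).$$

Write $L(\delta)=\bar\ell^\delta(\check\theta^\delta)$ and $\hat L(\delta)=\bar\ell^\delta(\hat\theta^\delta)$. The OLAP distribution with prior parameter $u$ is

$$\pi(\delta)\propto p^{-u|\delta|}e^{L(\delta)}.$$

### 2.1. Statistical properties

HWA call the one-step family *variable selection consistent*, with constants $c_1,c_2>0$, if

$$L(\delta)\le L(\delta\cap\delta_\star)+c_1|\delta\setminus\delta_\star|\log p\quad\text{for all }\delta,\tag{1}$$

$$L(\delta)\ge L(\delta_0)+c_2|\delta\setminus\delta_0|\,n\quad\text{for all }\delta_0\subseteq\delta\subseteq\delta_\star.\tag{2}$$

Their conditions on the parameters are

$$p\ge2,\qquad u\ge2(1+c_1),\qquad c_2n\ge2(u+1)\log p.\tag{3}$$

Concentration needs only the following consequence of (1) and (2):

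$$L(\delta)-L(\delta_\star)\le c_1|\delta\setminus\delta_\star|\log p-c_2|\delta_\star\setminus\delta|\,n\quad\text{for all }\delta.\tag{4}$$

**Theorem 1.** *Assume (3) and (4), and set $\rho=p^{-u/2}\le1/2$. For every integer $k\ge0$,*

$$\pi(B_k^c)\le2\rho^{k+1}\pi(\delta_\star),\tag{5}$$

*and*

$$\pi\big(\delta\supseteq\delta_\star,\ |\delta|\le s_\star+k\big)\ge1-2p^{-u(k+1)/2}-2e^{-c_2n/2}.$$

*Proof.* See Appendix A. ∎

This contains Theorem 2 of HWA, whose last term is $4e^{-c_2n/4}$.

### 2.2. MCMC sampling and mixing time

Fix $J\in\{1,\dots,p\}$. One iteration of the Gibbs sampler draws a uniformly random ordered list of $J$ distinct coordinates. It then resamples them in turn from their conditional distributions under $\pi$. Denote its kernel by $K_J$.

Theorem 4 of HWA assumes (1)–(3), $J=1$, and $\pi(\delta^{(0)})\ge p^{-\alpha}$ with $0\le\alpha\le u(p-s_\star)/4$. It asserts that, for an absolute constant $C$ and $\zeta_0\in(0,1)$,

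$$\|K_1^N(\delta^{(0)},\cdot)-\pi\|_{\rm tv}\le\max\big(\zeta_0,4p^{-u/4}\big)\quad\text{if}\quad N\ge C\Big(s_\star+\frac{4\alpha}u\Big)\Big(\log\frac1{\zeta_0}+\alpha\log p\Big)p.\tag{6}$$

Their proof (Appendix C, Case 1) applies (1) in a one-variable form, which is also how their Remark 1 describes it. In every model of size at most $s_\star+4\alpha/u$, deleting the last irrelevant variable is taken to lower $L$ by at most $c_1\log p$. The printed inequality (1) does not imply this, and (6) can fail under (1)–(3) alone (Section 4.1). We therefore make the condition explicit, in a weaker form.

**Condition $(\mathrm D_k)$.** *Every $\delta\in B_k$ with $\delta\not\subseteq\delta_\star$ contains some $j\notin\delta_\star$ such that*

$$L(\delta)\le L(\delta\setminus\{j\})+c_1\log p.$$

Models in $B_k$ have size at most $s_\star+k$. For $k=\lfloor4\alpha/u\rfloor$, this condition thus asks for no more than the original proof uses.

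**Theorem 2 (Main theorem).** *Assume (1)–(3). Let $\pi(\delta^{(0)})\ge p^{-\alpha}$, and assume $(\mathrm D_k)$ for $k=\lfloor4\alpha/u\rfloor$. Then, for every $J$,*

$$\|K_J^N(\delta^{(0)},\cdot)-\pi\|_{\rm tv}\le4p^{-u/4}\qquad\text{for all }N\ge72\,\alpha\,p\log p.$$

*If $\alpha<u/4$, this bound holds for all $N\ge0$. If $(\mathrm D_p)$ holds, the distance is also at most $p^{\alpha/2}e^{-N/(48p)}$ for all $N\ge0$.*

*Proof.* See Appendix B. ∎

Theorem 2 implies (6) with $C=72$, because either $\alpha<u/4$ or $s_\star+4\alpha/u\ge1$. The number of iterations is now linear in $\alpha$, whereas in (6) it is quadratic.

### 2.3. Consistency of the one-step family

Theorem 6 of HWA asserts that $L$ inherits (1) and (2) from $\hat L$, under regularity conditions, when $n\ge C's_\star^4\log p$. This can fail, because one Newton step may be inaccurate in an underfitted model (Section 4.2). However, (4) needs accuracy only at $\delta_\star$. The regularity assumptions below are a subset of theirs.

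**Proposition 3.** *Let $p\ge2$, and suppose that:*

1. *$|\mathbf x_{ij}|\le b$ for all $i,j$, and $|\psi'''|\le c_3\psi''$;*
2. *the $\delta_\star\times\delta_\star$ block of $-\nabla^2\ell(\tilde\theta^{\delta_\star})$ has its eigenvalues in $[\underline\kappa n,\bar\kappa n]$, with $\underline\kappa>0$;*
3. *$\tilde\theta$ and $\hat\theta^{\delta_\star}$ lie within Euclidean distance $C_0\sqrt{s_\star\log(p)/n}$ of $\theta_\star$;*
4. *$\hat L$ satisfies (1) and (2) with constants $c_1,c_2$.*

*There is a $C'$, depending only on these constants, such that for $n\ge C's_\star^3\log p$ the function $L$ satisfies (4) with constants $c_1+1$ and $c_2/2$.*

*Proof.* See Appendix C. ∎

Theorem 1 therefore applies whenever (3) holds with the new constants.

## 3. Poincaré inequalities for Markov kernels

In this section $K$ is any Markov kernel with invariant distribution $\pi$, and

$$\mathcal E_K(f)=\frac12\iint(f(x)-f(y))^2\,\pi(dx)K(x,dy)=\langle f,f-Kf\rangle_\pi.$$

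### 3.1. A bound without canonical paths

**Lemma 4.** *Let $K$ be $\pi$-reversible on a finite set, with $\pi>0$. Let $B$ be a subset containing a point $x_\star$. Suppose that $T:B\setminus\{x_\star\}\to B$ satisfies, for some $\rho\in(0,1)$ and $q>0$,*

$$\pi(T^{-1}\{y\})\le\rho\,\pi(y)\quad(y\in B),\qquad K(x,Tx)\ge q\quad(x\in B\setminus\{x_\star\}).$$

*Then, for every function $f$,*

$$\sum_{x\in B}\pi(x)\big(f(x)-f(x_\star)\big)^2\le\frac{\mathcal E_K(f)}{q(1-\sqrt\rho)^2}.$$

*Proof.* See Appendix B. ∎

When $B$ is the whole space, the spectral gap is therefore at least $q(1-\sqrt\rho)^2$. Zhou and Smith (2022, Lemma 3) obtain $q(1-\sqrt\rho)^3/2$ under hypotheses that imply ours.

### 3.2. Conductance and Cheeger's inequality

The next result is Theorem 8 of HWA, and is not needed for Theorem 2. On a general state space, define

$$\lambda_\zeta=\inf_{\substack{\|f\|_\infty\le1\\ \operatorname{Var}_\pi f>\zeta}}\frac{\mathcal E_K(f)}{\operatorname{Var}_\pi f-\zeta/2},\qquad\Phi_\zeta=\inf_{\zeta<\pi(A)<1-\zeta}\frac{\int_A\pi(dx)K(x,A^c)}{(\pi(A)-\zeta)(\pi(A^c)-\zeta)}.$$

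**Theorem 5.** *For $\epsilon\in[0,1/2)$, we have $\Phi_{\epsilon/32}^2/16\le\lambda_{\epsilon/2}\le\Phi_\epsilon$.*

*Proof.* See Appendix D. ∎

The proof adapts the classical median argument for Cheeger's inequality (compare Sinclair and Jerrum, 1989). Related weak Cheeger inequalities appear in Andrieu et al. (2022).

## 4. Two counterexamples

### 4.1. Linear regression: the printed hypotheses do not imply (6)

Take $\psi(t)=t^2/2$, $n=p$ large, $S=\{1,\dots,5\}$, and $\theta_\star=e_6$, where $(e_i)$ is the standard basis. Define the design columns by

$$X_j=e_6+15\Big(e_j-\frac15\sum_{i\in S}e_i\Big)\ \ (j\in S),\qquad X_6=\sqrt n\,e_7,\qquad X_j=0\ \ (j>6),$$

and let $y=X_6+\sqrt{12\log p}\;e_6$. The Newton step is exact, so

$$L(\delta)=\tfrac12\,y^{\mathsf T}X_\delta(I+X_\delta^{\mathsf T}X_\delta)^{-1}X_\delta^{\mathsf T}y.$$

For $i,j\in S$ we have $\langle X_i,X_j\rangle=225\cdot\mathbf 1_{i=j}-44$ and $\langle X_j,y\rangle=\sqrt{12\log p}$. If $\delta\subseteq S$ has $m$ elements, the all-ones vector is an eigenvector of $I+X_\delta^{\mathsf T}X_\delta$ with eigenvalue $226-44m$. Since $X_6$ is orthogonal to the other columns, every model satisfies

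$$L(\delta)=g(|\delta\cap S|)\log p+\frac{n^2}{2(n+1)}\mathbf 1_{6\in\delta},\qquad g(m)=\frac{6m}{226-44m}.$$

Here $g(m)\le m$, $g(4)<1/2$ and $g(5)=5$. Thus (1)–(3) hold with $c_1=1$, $c_2=1/4$ and $u=4$.

Start from $\delta^{(0)}=S\cup\{6\}$. By (5), $\pi(\delta_\star)\ge1/2$. Hence $\pi(\delta^{(0)})=p^{-15}\pi(\delta_\star)\ge p^{-16}$, and $\alpha=16$ is admissible. While the model contains $S$, an iteration of $K_1$ deletes an element of $S$ with probability at most

$$\frac5p\,p^{4+g(4)-g(5)}\le5p^{-3/2}.$$

On the other hand, (5) gives $\pi(\delta\supseteq S)\le2p^{-10}$. Therefore

$$\|K_1^N(\delta^{(0)},\cdot)-\pi\|_{\rm tv}\ge2\big(1-5Np^{-3/2}-2p^{-10}\big).$$

This tends to $2$ when $N=O(p\log p)$, contradicting (6) with $\zeta_0=1/2$.

### 4.2. Poisson regression: condition (2) is not inherited

Take $\psi(t)=e^t$, $p=4$, $n$ a large multiple of $1604$, and $\mathbf x_{i1}=1$. Set $(\mathbf x_{i2},y_i)=(1,400)$ in $n/401$ rows and $(\mathbf x_{i2},y_i)=(-1,1)$ in the rest. Within each group, let $(\mathbf x_{i3},\mathbf x_{i4})$ take the four values in $\{\pm1\}^2$ equally often. With $\tau=\log20$, $\bar y=800/401$ and $\theta_\star=(\tau,\tau,0,0)$,

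$$\ell(\theta)/n=\bar y\big[\theta_1-e^{\theta_1-\tau}\cosh(\theta_2-\tau)\cosh\theta_3\cosh\theta_4\big].$$

Every $\hat\theta^\delta$ has $\theta_3=\theta_4=0$, so $\hat L$ satisfies (1). On $\emptyset,\{1\},\{2\},\{1,2\}$, the limits of $\hat L/n$ are respectively

$$-1,\qquad\bar y(\log\bar y-1)\approx-0.62,\qquad-\bar y/20\approx-0.10,\qquad\bar y(\tau-1)\approx3.98.$$

So $\hat L$ satisfies (2) with $c_2=1/3$. Take for $\tilde\theta$ the ridge estimator $\hat\theta^{\{1,2,3,4\}}=\hat\theta^{\delta_\star}=\theta_\star+O(1/n)$.

Assumption H1 of HWA also holds, with constants independent of $n$. The design is bounded, $\psi'''=\psi''$, and the score at $\theta_\star$ is zero. The remaining parts of H1 concern $-\nabla^2\ell/n$, which is a fixed smooth positive definite matrix function, diagonal at $\theta_\star$.

In the model $\{1\}$, however, $\ell(t)/n=\bar yt-e^t$. The Newton step lands at $t=\tau-1+\bar y/20+o(1)>2$. Hence

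$$L(\{1\})\le n(4-e^2)<-n=L(\emptyset),$$

and $L$ violates (2) for every $c_2>0$.

## 5. Concluding remarks

The mixing proof uses the statistical model only to find a much more probable neighbour of each model near $\delta_\star$, and to bound the mass of the other models. Lemma 4 should therefore be useful for other model selection samplers. For OLAP, Proposition 3 gives concentration but does not supply the hypotheses of Theorem 2. Verifying those for a given nonlinear model remains a separate problem.

## Appendix A. Proof of Theorem 1

Put $a_1=p^{c_1-u}$ and $a_2=p^ue^{-c_2n}$. By (3),

$$pa_1\le\rho,\qquad pa_2\le e^{-c_2n/2}\le\rho.\tag{7}$$

By (4),

$$\frac{\pi(\delta)}{\pi(\delta_\star)}\le a_1^{|\delta\setminus\delta_\star|}a_2^{|\delta_\star\setminus\delta|}\le(\rho/p)^{d(\delta)}.\tag{8}$$

At most $p^m$ models have $d(\delta)=m$. Hence $\pi(B_k^c)\le\pi(\delta_\star)\sum_{m>k}\rho^m$, which gives (5).

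A model not containing $\delta_\star$ carries at least one factor $a_2$ in (8), so

$$\pi(\delta\not\supseteq\delta_\star)\le\sum_{m\ge1}p^ma_2(\rho/p)^{m-1}\le2e^{-c_2n/2}.$$

The event in the theorem is $B_k\cap\{\delta\supseteq\delta_\star\}$, so a union bound finishes the proof. ∎

## Appendix B. Proof of Lemma 4 and Theorem 2

### B.1. Proof of Lemma 4

Subtract a constant so that $f(x_\star)=0$, and write $\|g\|_B^2=\sum_{x\in B\setminus\{x_\star\}}\pi(x)g(x)^2$. Then

$$\|f\circ T\|_B^2=\sum_{y\in B}\pi(T^{-1}\{y\})f(y)^2\le\rho\|f\|_B^2.$$

The triangle inequality gives $(1-\sqrt\rho)\|f\|_B\le\|f-f\circ T\|_B$. Since $\pi(x)<\pi(Tx)$, the unordered pairs $\{x,Tx\}$ are distinct. By reversibility,

$$q\|f-f\circ T\|_B^2\le\sum_{x\in B\setminus\{x_\star\}}\pi(x)K(x,Tx)\big(f(x)-f(Tx)\big)^2\le\mathcal E_K(f).\qquad∎$$

### B.2. Proof of Theorem 2

In the first two steps, $k$ is any integer for which $(\mathrm D_k)$ holds. Write $\mathcal E=\mathcal E_{K_1}$ and $\varepsilon=4\pi(B_k^c)$.

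**Step 1: the Poincaré inequality.** Let $\delta\in B_k\setminus\{\delta_\star\}$. If $\delta\not\subseteq\delta_\star$, form $T\delta$ by deleting the variable given by $(\mathrm D_k)$. Otherwise add any missing variable of $\delta_\star$. In both cases $T\delta\in B_k$.

The ratio $\pi(\delta)/\pi(T\delta)$ is at most $a_1$ in the first case and, by (2), at most $a_2$ in the second. By (7), it is at most $\rho/p$. A model has only $p$ neighbours, so

$$\pi(T^{-1}\{\delta'\})\le\rho\,\pi(\delta'),\qquad K_1(\delta,T\delta)=\frac1p\cdot\frac{\pi(T\delta)}{\pi(\delta)+\pi(T\delta)}\ge\frac1{2p}.$$

Since $\rho\le1/2$, we have $(1-\sqrt\rho)^{-2}<12$. For $\|f\|_\infty\le1$, Lemma 4 now gives

$$\operatorname{Var}_\pi f\le\sum_\delta\pi(\delta)\big(f(\delta)-f(\delta_\star)\big)^2\le24p\,\mathcal E(f)+\varepsilon.\tag{9}$$

**Step 2: decay of the variance.** This step is the usual argument for weak Poincaré inequalities (see Atchadé, 2021; Andrieu et al., 2022). Resampling coordinate $j$ acts on $L^2(\pi)$ as a conditional expectation $P_j$, which is an orthogonal projection. We have $K_J=\mathbb E[P_{j_1}\cdots P_{j_J}]$, where $j_J$ is uniform. By convexity,

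$$\|K_Jf\|_\pi^2\le\mathbb E\|P_{j_J}f\|_\pi^2=\langle f,K_1f\rangle_\pi=\|f\|_\pi^2-\mathcal E(f).\tag{10}$$

Fix $f$ with $\|f\|_\infty\le1$, and put $v_N=\operatorname{Var}_\pi(K_J^Nf)$. Each $K_J^Nf$ is bounded by $1$ and has mean $\pi(f)$. So (9) and (10) give

$$v_{N+1}-\varepsilon\le\Big(1-\frac1{24p}\Big)(v_N-\varepsilon).$$

As $v_0\le1$, it follows that $v_N\le e^{-N/(24p)}+\varepsilon$. Also $\pi(\delta^{(0)})\big(K_J^Nf(\delta^{(0)})-\pi(f)\big)^2\le v_N$. Taking the supremum over $f$,

$$\|K_J^N(\delta^{(0)},\cdot)-\pi\|_{\rm tv}^2\le p^\alpha\big(e^{-N/(24p)}+4\pi(B_k^c)\big).\tag{11}$$

For $k=p$ the set $B_k^c$ is empty, which proves the last assertion of the theorem.

**Step 3: the choice $k=\lfloor4\alpha/u\rfloor$.** If $\alpha\ge u/4$, then $k\ge2\alpha/u$, so $p^\alpha\rho^k\le1$. Also $p^{-2\alpha}\le\rho$. For $N\ge72\alpha p\log p$, (5) bounds the right side of (11) by

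$$p^{-2\alpha}+8p^\alpha\rho^{k+1}\le9\rho.$$

The distance is therefore at most $3\sqrt\rho=3p^{-u/4}$.

If $\alpha<u/4$, then $\pi(\delta^{(0)})>\sqrt\rho$, and (8) forces $\delta^{(0)}=\delta_\star$. Invariance gives $K_J^N(\delta_\star,\cdot)\le\pi(\cdot)/\pi(\delta_\star)$ for every $N\ge0$. By (5), the distance is at most

$$2\big(1/\pi(\delta_\star)-1\big)\le4\rho\le4p^{-u/4}.\qquad∎$$

## Appendix C. Proof of Proposition 3

We always have $L\le\hat L$. If $s_\star=0$, equality holds at $\delta_\star$ and the claim follows. So let $s_\star\ge1$, work in the model $\delta_\star$, and drop that superscript. Put

$$H(w)=-\nabla^2\bar\ell(w),\quad H=H(\tilde\theta),\quad\Lambda=\bar\kappa+1,\quad\eta=2C_0\sqrt{s_\star\log(p)/n},\quad r=2c_3b\sqrt{s_\star}\,\eta.$$

Then $\|\tilde\theta-\hat\theta\|_2\le\eta$ and $\underline\kappa nI\preceq H\preceq\Lambda nI$. Take $C'$ large enough that $r\le\underline\kappa/(2\Lambda)\le1/2$.

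As in Bach (2010), the bound on $\psi'''$ integrates to $\psi''(t+h)\le e^{c_3|h|}\psi''(t)$. On the ball $U$ of radius $2\eta$ about $\tilde\theta$, this gives $e^{-r}H\preceq H(w)\preceq e^rH$. In particular, $\|H(w)-H\|_{\rm op}\le2r\Lambda n$ on $U$.

Let $\bar H$ be the average of $H(w)$ on the segment from $\hat\theta$ to $\tilde\theta$. Since $\nabla\bar\ell(\hat\theta)=0$,

$$\check\theta-\hat\theta=H^{-1}(H-\bar H)(\tilde\theta-\hat\theta),\qquad\text{so}\qquad\|\check\theta-\hat\theta\|_2\le2r\Lambda\eta/\underline\kappa\le\eta.$$

Thus $\check\theta\in U$, and Taylor's formula at $\hat\theta$ gives

$$\hat L(\delta_\star)-L(\delta_\star)\le\Lambda n\,(2r\Lambda\eta/\underline\kappa)^2=O\big(s_\star^3(\log p)^2/n\big).$$

For large $C'$ this is at most $\log p$, and also $\log p\le c_2n/2$. Consequently

$$L(\delta)-L(\delta_\star)\le c_1|\delta\setminus\delta_\star|\log p-c_2|\delta_\star\setminus\delta|\,n+\log p.$$

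If $\delta\ne\delta_\star$, one of the two set differences is nonempty. The last term is then absorbed by replacing $(c_1,c_2)$ with $(c_1+1,c_2/2)$. ∎

## Appendix D. Proof of Theorem 5

By invariance, $\int_A\pi(dx)K(x,A^c)=\mathcal E_K(\mathbf 1_A)$. Also,

$$(\pi(A)-\zeta)(\pi(A^c)-\zeta)=\operatorname{Var}_\pi\mathbf 1_A-\zeta(1-\zeta).\tag{12}$$

If $\epsilon<\pi(A)<1-\epsilon$, then (12) with $\zeta=\epsilon$ is positive and at most $\operatorname{Var}_\pi\mathbf 1_A-\epsilon/2$. Testing $\lambda_{\epsilon/2}$ on $\mathbf 1_A$ proves the upper bound.

For the lower bound, let $\zeta=\epsilon/32$ and take any finite $\Phi\in[0,\Phi_\zeta]$. Every measurable set $A$ satisfies

$$2\mathcal E_K(\mathbf 1_A)\ge\Phi\big(\min(\pi(A),\pi(A^c))-2\zeta\big).\tag{13}$$

This is trivial if the minimum is at most $\zeta$, and follows from (12) otherwise.

Let $\|f\|_\infty\le1$ and $\operatorname{Var}_\pi f>\epsilon/2$. Choose a median $m$ of $f$, and put $g=f-m$, $h=g|g|$ and $v=\pi(g^2)\ge\operatorname{Var}_\pi f$. The function $h$ has median $0$. It takes values in $I=[-(1+m)^2,(1-m)^2]$, an interval of length at most $4$. With $A_t=\{h>t\}$, we have

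$$\int_I\min(\pi(A_t),\pi(A_t^c))\,dt=\pi(|h|)=v.$$

Let $(X,Y)$ have law $\pi(dx)K(x,dy)$. Since $|h(X)-h(Y)|\le|g(X)-g(Y)|\,(|g(X)|+|g(Y)|)$, the Cauchy–Schwarz inequality and (13) give

$$\sqrt{8v\,\mathcal E_K(f)}\ge\mathbb E|h(X)-h(Y)|=\int_I2\mathcal E_K(\mathbf 1_{A_t})\,dt\ge\Phi\,(v-\epsilon/4).$$

As $v-\epsilon/4\ge v/2$, squaring yields $\mathcal E_K(f)\ge\Phi^2(\operatorname{Var}_\pi f-\epsilon/4)/16$. ∎
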